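# Minimax Regret of Distributed Linear Bandits for Every Schedule of Context Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that cooperate on one $d$-dimensional linear contextual bandit. In each round they face the same context, but they act on a forecast of it. Rewards arrive at once, and the context is revealed after an arbitrary delay or never. Until then it is a source of noise common to all agents, which averaging does not remove. We prove that, for every delay schedule, the minimax regret over $T\ge d^2$ rounds is
$$\sigma d\sqrt{MT}+d\sqrt{M\Lambda_1}+M\sqrt{d\Lambda_d},$$
up to logarithmic factors and an additive term that depends only on $d$ and $M$. Here $\sigma$ is the reward noise level and $\Lambda_k$ is the largest number of rounds covered by $k$ backlogs of unrevealed contexts. A polynomial-time algorithm attains this rate without knowing the delays and communicates $O(Md^2\log^2(MT))$ numbers. In particular, for unit noise, a long horizon and a constant delay $\tau$, the exact-context rate $d\sqrt{MT}$ is attainable if and only if $M\lesssim d$ or $\tau\lesssim T/M$, up to logarithmic factors.

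## I. Introduction

Many decisions are made on a forecast. Farms choose treatments before the weather is known, and traders take positions before the market moves. Kirschner and Krause [1] modeled this as a contextual bandit in which the learner sees only a distribution of the context when it acts.

When $M$ agents face the same linear bandit and see exact contexts, cooperation lowers their total regret from $\tilde O(Md\sqrt T)$ to $\tilde O(d\sqrt{MT})$ [2]. Lin and Moothedath [3] asked whether this gain survives when the agents share a context that they observe only after acting. In their model the context arrives before the next round, whereas in applications it may take much longer. For a single agent with constant reward noise the delay hardly matters, because an unseen context is just additional noise [1]. For a team, the same unseen context disturbs all $M$ rewards.

Our goal in this paper is to determine what cooperation can achieve for each schedule of context delays. The main difficulty is to learn from rewards whose context is still missing. We spread the agents over different actions and weight their rewards by the square root of a low-rank part of the design covariance. With this weighting, the variance due to the common context carries no factor of the dimension, and the remaining variance is divided by $M$.

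Our contributions are as follows.

- We give a polynomial-time distributed algorithm with the regret stated in the abstract. It allows unknown delays, adaptively chosen forecasts and different action sets for different agents (Theorem 1).
- We prove a matching lower bound for each schedule. It holds even with known delays and unlimited communication (Theorem 2).
- We deduce when the full gain from cooperation is available. If contexts are never revealed, the minimax regret is $\tilde\Theta(d\sqrt{MT}+M\sqrt{dT})$, so the gain per agent stops growing at $M\approx d$.

Section II formulates the problem and Section III discusses related work. Section IV presents the algorithm and its analysis, Section V proves the lower bound, and Section VI concludes.

## II. Problem Setting and Notations

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\|z\|_V=\sqrt{z^\top Vz}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the semidefinite order, and $Q^+$ the pseudo-inverse. The average over $x\sim p$ is $\mathbb E_p$. For $V\succ0$, $\mathrm{proj}_V(u)$ is the point of the Euclidean unit ball nearest to $u$ in $\|\cdot\|_V$. This projection does not increase the $V$-distance to any point of the ball.

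### B. Problem Setting: A Shared Context with Arbitrary Delays

Agent $i\in[M]$ has a set $\mathcal X_i$ of at most $K$ actions. We regard these sets as disjoint and put $\mathcal X=\bigcup_i\mathcal X_i$. Each action $x$ and context $c$ have a known feature $\phi_{x,c}\in\mathbb R^d$. In [3] the sets $\mathcal X_i$ are copies of one set. Taking $c=(c^1,\dots,c^M)$ also covers individual contexts with any joint law.

In round $t$, nature announces a distribution $\mu_t$, which may depend on the whole past. Agent $i$ chooses $x_{t,i}\in\mathcal X_i$. One context $c_t\sim\mu_t$ is drawn, conditionally independently of these choices, and agent $i$ immediately receives
$$y_{t,i}=\langle\theta^\star,\phi_{t,i}\rangle+\eta_{t,i},\qquad \phi_{t,i}:=\phi_{x_{t,i},c_t}.$$
Let $\mathcal F_t$ be generated by $\mu_t$ and everything that happened before round $t$, including unrevealed contexts.

**Assumption 1.** Each $\eta_{t,i}$ is $\sigma$-subgaussian given $\mathcal F_t$, $c_t$, the actions of round $t$, and $\eta_{t,1},\dots,\eta_{t,i-1}$. The value $\sigma\in[0,1]$ is known.

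**Assumption 2.** $\|\theta^\star\|\le1$ and $\|\phi_{x,c}\|\le1$.

In [3] the mean rewards also lie in $[0,1]$. Replacing $\phi,\theta^\star$ by $(\phi,1)/\sqrt2,(\theta^\star,1)/\sqrt2$ puts any instance in that form.

The pair $(t,c_t)$ is shown to all agents just before round $t+\tau_t$. The delays $\tau_t\in\{1,2,\dots,\infty\}$ are fixed in advance and unknown to the agents. The *backlog* of round $t$ is $O_t=\{s\le t:s+\tau_s>t\}$, which contains $t$. We define
$$\Lambda_k=\max_{t_1,\dots,t_k\in[T]}|O_{t_1}\cup\dots\cup O_{t_k}|.$$
A constant delay $\tau$ gives $\Lambda_k=\min\{k\tau,T\}$. The model of [3] is $\tau=1$, and hidden contexts correspond to $\tau=\infty$.

Following [1], let $\psi_x=\mathbb E_{c\sim\mu_t}\phi_{x,c}$, where we suppress the index $t$. Let $x^\star_{t,i}$ maximize $\langle\theta^\star,\psi_x\rangle$ over $\mathcal X_i$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\langle\theta^\star,\phi_{x^\star_{t,i},c_t}-\phi_{t,i}\rangle=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\langle\theta^\star,\psi_{x^\star_{t,i}}-\psi_{x_{t,i}}\rangle. \tag{1}$$
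The agents have a common source of fresh random bits and exchange messages through a server. As in [2], [3], the communication cost is the number of reals transmitted.

**Remark 1.** The expectation in (1) is needed. Take actions $x=\pm1$, fair signs $c_t$, $\phi_{x,c}=x(c,1)/2$, $\theta^\pm=(1/2,\pm\epsilon)$ and standard Gaussian noise. As $\epsilon\to0$, both laws converge in total variation to the law at $\epsilon=0$, and the realized regrets converge uniformly to $R^\pm=\frac14\sum_{t,i}(\pm1-x_{t,i})c_t$. For every algorithm,
$$\mathbb E\max\{R^+,R^-\}=\tfrac M4\,\mathbb E\Big|\sum_tc_t\Big|\ge M\sqrt T/6 .$$
Since $|R^\pm|\le MT/2$, a nonnegative bound on the realized regret that holds on every instance with probability $1-1/(MT)$ is at least $M\sqrt T/6-1$. The high-probability statement of [3, Theorem 1] therefore fails when $M\gg\log^4T$. Its proof treats the $M$ terms of a round as martingale differences, although they share $c_t$. Theorem 1 below recovers that rate in expectation.

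## III. Related Work

Kirschner and Krause [1] proved $\tilde O(d\sqrt T)$ regret for one agent, both with hidden contexts and with contexts revealed after each action, where the confidence radius is smaller. Wang et al. [4] considered contexts revealed after the action whose conditional mean must be learned. Distributed linear bandits with exact contexts were studied in [2], with $O(M^{1.5}d^3)$ communication, and in [5] for i.i.d. contexts. The closest work is [3], which treats $\tau=1$ with the same communication cost as [2] and gives no lower bound. An $\tilde O(d\sqrt{MT})$ bound is also stated in [6] for a constrained problem with hidden shared contexts. Theorem 2 shows that this rate cannot hold in general for hidden shared contexts when $M\gg d$.

Randomness common to all agents appears in cooperative tabular reinforcement learning [7] and in cooperative adversarial linear bandits on a fixed action set [8]. A variance factor of the form $1+d/M$ is familiar from the latter. Noise that is dependent over time is treated in [9]. When the *rewards* of a linear bandit are delayed adversarially, the penalty scales with the largest backlog [10], whereas the penalty for delayed contexts turns out to be a square root. Finer dependence on the delay schedule was studied for online convex optimization in [11], [12].

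We use several known ideas. Confidence ellipsoids and determinant-based updates come from [13], and the passage from $\psi$ to $\phi$ by Jensen's inequality comes from [1]. Choosing the action distribution and the estimator by a minimax problem follows [14], [15], and we bound its value by probability matching [16]. Our estimator is a batched online Newton step [17]. The scaling by the trace of a matrix square root also underlies full-matrix AdaGrad [18], and our convex relaxation of subspace fitting is a penalized form of the one in [19]. The lower bound uses Assouad's hypercube method (see [20, Ch. 24]).

## IV. Distributed Square-Root Design for Linear Bandits with Delayed Contexts

### A. Proposed Algorithm and Guarantee

Set
$$L=\log(3MT^2),\qquad J=\lceil\log_2T\rceil+1\le2L,\qquad\lambda=(\sigma^2+1/T)\,dL .$$
The algorithm keeps two estimates of $\theta^\star$. The first, $\hat\theta$, uses the rounds whose contexts have arrived, through
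$$H_t=I+\frac1\lambda\sum_{s:\,s+\tau_s\le t}\ \sum_{i=1}^M\phi_{s,i}\phi_{s,i}^\top,\qquad U_{t,i}=\frac1\lambda\sum_{s:\,s+\tau_s\le t}\phi_{s,i}\,y_{s,i}.$$
It gives the confidence set $\mathcal B_t=\{\theta:\|\theta-\hat\theta\|_{H_t}\le4\}$. Since $\lambda\ge1/T$, every matrix formed like $H_t$ from a subset of the rounds has log-determinant at most $dL$.

The second estimate, $\vartheta$, uses rewards without waiting for their contexts. It has its own matrix $V\succeq8dI$.

A *design* is a distribution $p$ on $\mathcal X$ with $p(\mathcal X_i)=1/M$ for all $i$. Put $\bar\psi_p=\mathbb E_p\psi_x$ and $Q_p=\mathbb E_p\psi_x\psi_x^\top$. In each round the agents choose a design and a matrix $W\succeq0$, which is the weight that the round receives in the second estimate. The pair $(p,W)$ is *admissible* if some symmetric $N$ satisfies
$$\begin{pmatrix}N&W\\W&Q_p\end{pmatrix}\succeq0,\qquad \|V^{-1/2}NV^{-1/2}\|+\frac{\operatorname{tr}(V^{-1}N)}M\le\operatorname{tr}(V^{-1}W)\le\frac18 . \tag{2}$$
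The operator norm will bound the variance due to the common context, and the next term will bound the remaining variance. Admissible pairs form a convex set.

For a parameter $\gamma\ge1$, the *cost* of a design is
$$\Pi_t(p)=\min_{0\preceq Y\preceq I}\Big\{\mathbb E_p\|YH_t^{-1/2}\psi_x\|+\frac1\gamma\Big(\mathbf 1\{Y\ne I\}+\frac JM\operatorname{tr}(I-Y)\Big)\Big\}. \tag{3}$$
One may think of $I-Y$ as projecting onto the directions left to the second estimate. The first term is the uncertainty in the other directions. As a minimum of affine functions, $\Pi_t$ is concave. Taking $Y=I$ shows that $0\le\Pi_t\le1$.

The agents use an admissible pair such that, for all $\theta\in\mathcal B_t$ and all $x_i\in\mathcal X_i$,
$$\frac1M\sum_{i=1}^M\langle\psi_{x_i}-\bar\psi_p,\theta\rangle\le\gamma\|\theta-\vartheta\|_W^2+32\,\Pi_t(p)+\frac{17}T . \tag{4}$$
Lemma 7 constructs such a pair deterministically.

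---

**Algorithm 1: Distributed square-root design**

*Initialization:* $\hat\theta=0$, $H_{\rm last}=I$, $\gamma=1$. Start a stage.

*Starting a stage* sets $\vartheta=0$, $V=8dI$, $\bar W=0$, $\bar\Pi=0$, and $\bar g_i=0$ for all $i$.

For $t=1,\dots,T$:

1. Update $H_t$ and $U_{t,i}$. If $\det H_t>2\det H_{\rm last}$, sum the $U_{t,i}$ through the server, and set $\hat\theta=\mathrm{proj}_{H_t}(H_t^{-1}\sum_iU_{t,i})$ and $H_{\rm last}=H_t$.
2. Observe $\mu_t$ and compute an admissible pair $(p_t,W_t)$ satisfying (4).
3. With the common random bits, draw $x_{t,i}\sim p_t(\cdot\mid\mathcal X_i)$ independently for all $i$. Agent $i$ plays $x_{t,i}$ and adds to $\bar g_i$ the vector
$$g_{t,i}=\tfrac1M\,W_tQ_{p_t}^+\psi_{x_{t,i}}\big(\langle\psi_{x_{t,i}},\vartheta\rangle-y_{t,i}\big).$$
4. Add $W_t$ to $\bar W$ and $\Pi_t(p_t)$ to $\bar\Pi$.
5. If $\operatorname{tr}(V^{-1}\bar W)\ge1/8$, sum the $\bar g_i$ through the server. Set $V\leftarrow V+\bar W$ and then $\vartheta\leftarrow\mathrm{proj}_V(\vartheta-V^{-1}\sum_i\bar g_i)$. Reset $\bar W$ and all $\bar g_i$ to zero.
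6. If $\bar\Pi\ge\gamma dL$, double $\gamma$ and start a new stage.

---

Only the rewards and the vectors $U_{t,i},g_{t,i},\bar g_i$ are private. Each agent can compute everything else, including the other agents' actions and the synchronization times.

**Theorem 1.** *Let*
$$\rho=\sigma d\sqrt{MT}+d\sqrt{M\Lambda_1}+M\sqrt{d\Lambda_d}.$$
*For every delay schedule, Algorithm 1 has regret $\mathcal R(T)\le CL^2\rho$, where $C$ is an absolute constant. It synchronizes $O(dL^2)$ times and has communication cost $O(Md^2L^2)$. Given the features and their means $\psi_x$, it runs in time polynomial in $K,d,M,T$.*

*Proof.* See Section IV-B.

**Theorem 2.** *Let $d\ge2$ and $T\ge d^2$, and fix a delay schedule. For every algorithm, even one that knows the schedule and communicates freely, there is an instance with identical action sets and forecasts fixed in advance on which*
$$\mathcal R(T)\ge\frac1{144}\max\Big\{\sigma d\sqrt{MT},\ \ d\sqrt{M\Lambda_1}\,\mathbf 1\{M\Lambda_1\ge d^2\},\ \ M\sqrt{d\Lambda_d}\,\mathbf 1\{\Lambda_d\ge d^2\}\Big\}.$$
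*The first two terms use $K=2^{d-1}$ actions and the third uses $K=2$.*

*Proof.* See Section V.

A term removed by an indicator is at most $d^2$ or $Md^{3/2}$, respectively. Hence the minimax regret is $\tilde\Theta(\rho)$ up to an additive $O(d^2+Md^{3/2})$. No additive term is needed if $\Lambda_1\ge d^2$, or if $\sigma^2T\ge Md+d^2$. The main special cases are the following.

| Setting | Order of $\rho$ |
|---|---|
| Delay one, as in [3] | $\sigma d\sqrt{MT}+Md$ |
| Constant delay $\tau\le T$ | $\sigma d\sqrt{MT}+d\sqrt{M\tau}+M\sqrt{d\min\{d\tau,T\}}$ |
| Hidden contexts | $d\sqrt{MT}+M\sqrt{dT}$ |
| One agent, any schedule | $d\sqrt{\sigma^2T+\Lambda_1}$ |

For $\sigma=1$ and $T\ge Md+d^2$, regret $\tilde O(d\sqrt{MT})$ is thus attainable exactly when $\Lambda_d=\tilde O(dT/M)$. For a constant delay, this means $M=\tilde O(d)$ or $\tau=\tilde O(T/M)$.

### B. Regret Analysis

Lemmas 4 and 5 control the two estimates. Lemmas 6 and 7 construct the pair in (4). Lemmas 8 and 9 bound the total cost in terms of the backlogs.

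**Proposition 3** ([13, Theorem 2]). *Let $y_n=\langle X_n,\theta^\star\rangle+\eta_n$, with $X_n$ predictable, $\eta_n$ conditionally $\sigma$-subgaussian and $\|\theta^\star\|\le1$. Put $\Sigma_n=\lambda I+\sum_{m\le n}X_mX_m^\top$. With probability at least $1-\delta$, for all $n$,*
$$\Big\|\Sigma_n^{-1}\sum_{m\le n}X_my_m-\theta^\star\Big\|_{\Sigma_n}\le\sigma\sqrt{\log\det(\Sigma_n/\lambda)+2\log(1/\delta)}+\sqrt\lambda .$$

**Lemma 4.** *With probability at least $1-1/(MT)$, $\theta^\star\in\mathcal B_t$ for all $t$.*

*Proof.* For each fixed $t$, apply Proposition 3 with $\delta=1/(MT^2)$ to the vectors $\phi_{s,i}\mathbf 1\{s+\tau_s\le t\}$ in lexicographic order. A union bound gives, for all $t$,
$$\Big\|H_t^{-1}\sum_iU_{t,i}-\theta^\star\Big\|_{H_t}\le\sigma\sqrt{3dL/\lambda}+1\le\sqrt3+1 .$$
Projection preserves this bound. After step 1 we have $H_t\succeq H_{\rm last}$ and $\det H_t\le2\det H_{\rm last}$, so $H_t\preceq2H_{\rm last}$. Finally, $\sqrt2(\sqrt3+1)<4$. ∎

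We call a maximal run of rounds within a stage during which $V$ and $\vartheta$ are not updated an *epoch*. Let $\vartheta_t$ and $\gamma_t$ be the values used in round $t$.

**Lemma 5.** *In every round, $\|V\|\le16d+T^2/8$, and admissible pairs satisfy $\|W\|^2\le\|V\|/8$. A stage performs at most $16dL$ updates in step 5. Conditionally on a stage being reached,*
$$\mathbb E\sum_{t\in\text{stage}}\|\vartheta_t-\theta^\star\|_{W_t}^2\le56\,dL .$$

*Proof.* *Growth of $V$.* By (2), $N\preceq V/8$. Also $Q_p\preceq I$. For a unit vector $u$, the block inequality therefore gives
$$(u^\top Wu)^2\le(u^\top Nu)(u^\top Q_pu)\le\|V\|/8 .$$
For the analysis, close the last epoch of the stage with an update, and call the resulting matrix $V_{\rm end}$. Then $\|V_{\rm end}\|\le8d+T\sqrt{\|V_{\rm end}\|/8}$, which implies $\|V_{\rm end}\|\le16d+T^2/8$.

Every epoch ends with $\operatorname{tr}(V^{-1}\bar W)\le1/4$. With $V'=V+\bar W$, it follows that
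$$\operatorname{tr}(V^{-1}\bar W)\le2\log\big(1+\operatorname{tr}(V^{-1}\bar W)\big)\le2\log\frac{\det V'}{\det V}.$$
Summing over the stage,
$$\sum_{\text{epochs}}\operatorname{tr}(V^{-1}\bar W)\le2d\log\frac{\|V_{\rm end}\|}{8d}\le2dL. \tag{5}$$
Each update in step 5 contributes at least $1/8$ to this sum, which bounds their number.

*One round.* Write $Q=Q_{p_t}$, $\Delta=\vartheta_t-\theta^\star$, $g_t=\sum_ig_{t,i}$ and $\tilde N=V^{-1/2}NV^{-1/2}$. By the Schur complement criterion, (2) implies $W_tQ^+Q=W_t$ and $W_tQ^+W_t\preceq N$. The first identity gives $\mathbb E[g_t\mid\mathcal F_t]=W_t\Delta$.

Put $a_x=V^{-1/2}W_tQ^+\psi_x$ and $f(x)=\langle\psi_x,\vartheta_t\rangle-\langle\phi_{x,c_t},\theta^\star\rangle$. Then $\mathbb E_{p_t}a_xa_x^\top\preceq\tilde N$, $|f|\le2$, and
$$V^{-1/2}g_t=\frac1M\sum_ia_{x_{t,i}}\big(f(x_{t,i})-\eta_{t,i}\big).$$
Condition on $\mathcal F_t$ and $c_t$. The mean of this vector is $\mathbb E_{p_t}[a_xf(x)]$. By Cauchy–Schwarz,
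$$\|\mathbb E_{p_t}[a_xf(x)]\|^2=\max_{\|u\|=1}\big(\mathbb E_{p_t}[\langle u,a_x\rangle f(x)]\big)^2\le4\|\tilde N\|.$$
The actions are independent and the $\eta_{t,i}$ are martingale differences given the actions. So the trace of the conditional covariance is at most $(4+\sigma^2)\operatorname{tr}(\tilde N)/M$. By (2), the centered vector $\zeta_t=g_t-W_t\Delta$ satisfies
$$\mathbb E\big[\|\zeta_t\|^2_{V^{-1}}\mid\mathcal F_t\big]\le\mathbb E\big[\|g_t\|^2_{V^{-1}}\mid\mathcal F_t\big]\le5\operatorname{tr}(V^{-1}W_t). \tag{6}$$

*One epoch.* Let $g$ and $\zeta$ be the sums of $g_t$ and $\zeta_t$ over the epoch, so that $g=\bar W\Delta+\zeta$. Since $\bar W\preceq V/4$, we have $\|\bar W\Delta\|^2_{V^{-1}}\le\|\Delta\|^2_{\bar W}/4$. The error $\Delta'$ after the update obeys
$$\begin{aligned}\|\Delta'\|_{V'}^2&\le\|\Delta\|_V^2+\|\Delta\|_{\bar W}^2-2\langle g,\Delta\rangle+\|g\|^2_{V^{-1}}\\&\le\|\Delta\|_V^2-\tfrac12\|\Delta\|^2_{\bar W}-2\langle\zeta,\Delta\rangle+2\|\zeta\|^2_{V^{-1}}.\end{aligned}$$
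Sum over the epochs, starting from $\|\Delta\|_V^2\le8d$. The stage and epoch containing round $t$ are determined by $\mathcal F_t$. Hence the terms $\langle\zeta_t,\Delta\rangle$ and the cross terms in $\|\zeta\|^2_{V^{-1}}$ have mean zero. By (5) and (6), half of the required expectation is at most $8d+20dL\le28dL$. ∎

The next lemma is the main step. Fix a round, write $H=H_t$, and define
$$F_x(p,W)=\max_{\theta\in\mathcal B_t}\Big\{\langle\psi_x-\bar\psi_p,\theta\rangle-\gamma\|\theta-\vartheta\|_W^2\Big\}-32\,\Pi_t(p).$$
Each $F_x$ is convex in $(p,W)$.

**Lemma 6.** *For every design $p$ there is a matrix $W(p)$ such that $(p,W(p))$ is admissible and $\mathbb E_pF_x(p,W(p))\le16/T$.*

*Proof.* *Step 1: a low-rank approximation.* Let $Y$ attain the minimum in (3), and put $w(x)=\|YH^{-1/2}\psi_x\|\in[0,1]$. Let $P$ project onto the eigenvectors of $Y$ with eigenvalue below $1/2$. Then
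$$\operatorname{rank}P\le2\operatorname{tr}(I-Y),\qquad\|(I-P)H^{-1/2}\psi_x\|\le2w(x).$$
Partition $\mathcal X$ into $\mathcal A_j=\{x:2^{-j}<w(x)\le2^{1-j}\}$ for $j<J$ and $\mathcal A_J=\{x:w(x)\le2^{1-J}\}$. Let $\mathcal L$ be the span of the functions
$$x\mapsto\mathbf 1\{x\in\mathcal A_j\}\,\langle u,PH^{-1/2}\psi_x\rangle,\qquad u\in\mathbb R^d,\ j\in[J].$$
Define $z_x\in\mathbb R^d$ by projecting each coordinate of $x\mapsto\psi_x$ orthogonally onto $\mathcal L$ in $L^2(p)$. Put $Z=\mathbb E_pz_xz_x^\top$. For each $u$, the function $\langle u,z_x\rangle$ is the projection of $\langle u,\psi_x\rangle$. Therefore
$$Z\preceq Q_p,\qquad r:=\operatorname{rank}Z\le\dim\mathcal L\le2J\operatorname{tr}(I-Y). \tag{7}$$

The projection acts separately on each $\mathcal A_j$. There, $H^{-1/2}z_x$ approximates $H^{-1/2}\psi_x$ in mean square at least as well as $PH^{-1/2}\psi_x$ does. Thus
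$$\sum_{x\in\mathcal A_j}p(x)\|\psi_x-z_x\|^2_{H^{-1}}\le p(\mathcal A_j)\,(2\cdot2^{1-j})^2 .$$
Cauchy–Schwarz within each $\mathcal A_j$, together with $2^{1-J}\le1/T$, gives
$$\mathbb E_p\|\psi_x-z_x\|_{H^{-1}}\le2\sum_jp(\mathcal A_j)2^{1-j}\le4\,\mathbb E_pw(x)+2/T. \tag{8}$$

*Step 2: the square-root weighting.* If $r=0$, take $W=N=0$ and $\kappa=0$. Otherwise let $\tilde Z=V^{-1/2}ZV^{-1/2}$, let $P_Z$ project onto its range, and put
$$\kappa=1+\frac rM,\qquad\beta=\frac{\operatorname{tr}\tilde Z^{1/2}}\kappa,\qquad W=\beta\,V^{1/2}\tilde Z^{1/2}V^{1/2},\qquad N=\beta^2\,V^{1/2}P_ZV^{1/2}.$$
We check (2). First,
$$\begin{pmatrix}\beta^2P_Z&\beta\tilde Z^{1/2}\\\beta\tilde Z^{1/2}&\tilde Z\end{pmatrix}=\begin{pmatrix}\beta P_Z\\\tilde Z^{1/2}\end{pmatrix}\begin{pmatrix}\beta P_Z\\\tilde Z^{1/2}\end{pmatrix}^{\!\top}\succeq0 .$$
Multiplying each block on both sides by $V^{1/2}$ and using $Z\preceq Q_p$ proves the block inequality. Next,
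$$\|\beta^2P_Z\|+\frac{\operatorname{tr}(\beta^2P_Z)}M=\beta^2\kappa=\operatorname{tr}(V^{-1}W)\le(\operatorname{tr}\tilde Z^{1/2})^2\le d\operatorname{tr}(V^{-1}Q_p)\le\frac18 .$$
So $(p,W)$ is admissible.

For $x$ in the support of $p$, the vector $\tilde z_x=V^{-1/2}z_x$ lies in the range of $\tilde Z$. Hence, for any $v$,
$$\langle z_x,v\rangle\le\gamma\|v\|_W^2+\frac1{4\gamma}\tilde z_x^\top(\beta\tilde Z^{1/2})^+\tilde z_x .$$
The last quadratic form has mean $\operatorname{tr}(\tilde Z^{1/2})/\beta=\kappa$. Thus, for arbitrary vectors $v_x$,
$$\mathbb E_p\langle z_x,v_x\rangle\le\gamma\,\mathbb E_p\|v_x\|_W^2+\frac\kappa{4\gamma}. \tag{9}$$
This also holds when $r=0$.

*Step 3: the value.* Let $\theta_x$ attain the maximum in $F_x(p,W)$, and put $v_x=\theta_x-\mathbb E_p\theta_x$. Then $\|v_x\|_H\le8$, and
$$\mathbb E_p\langle\psi_x-\bar\psi_p,\theta_x\rangle=\mathbb E_p\langle\psi_x,v_x\rangle,\qquad\mathbb E_p\|v_x\|_W^2\le\mathbb E_p\|\theta_x-\vartheta\|_W^2 .$$
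Write $\psi_x=z_x+(\psi_x-z_x)$ and apply (9) and (8):
$$\mathbb E_pF_x(p,W)\le\frac\kappa{4\gamma}+32\,\mathbb E_pw(x)+\frac{16}T-32\,\Pi_t(p).$$
By (7), $\kappa\le\mathbf 1\{Y\ne I\}+2J\operatorname{tr}(I-Y)/M$. So the first two terms sum to at most $32\,\Pi_t(p)$. ∎

**Lemma 7.** *An admissible pair satisfying (4) exists. It is found by solving polynomially many convex programs of polynomial size.*

*Proof.* We use the exponential weights bound [21, Theorem 2.2]. For any $n$ gain vectors in $[-B,B]^K$, the average gain of the best action exceeds that of the exponential weights distributions by at most $B\sqrt{2\log(K)/n}$.

Run one copy on each $\mathcal X_i$. At iteration $m$, let $p^m$ be the uniform mixture of the $M$ current distributions, and give action $x$ the gain $F_x(p^m,W(p^m))$. Let $(p,W)$ be the average of the $n$ pairs, which is admissible. Convexity and Lemma 6 give
$$\frac1M\sum_i\max_{x\in\mathcal X_i}F_x(p,W)\le\frac{16}T+B\sqrt{\frac{2\log K}n}.$$
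This implies (4) once $n\ge2B^2T^2\log K$.

It remains to bound $B$. Points of $\mathcal B_t$ have norm at most 5, so $|F_x|\le42+36\gamma\|W\|$. Since $\Pi_t\le1$, step 6 ensures $\gamma\le2T$. Lemma 5 bounds $\|W\|$, so $B$ is polynomial in $d$ and $T$. Each iteration maximizes at most $MK$ concave quadratics over an ellipsoid. It also evaluates (3), by comparing $Y=I$ with the convex program in which the indicator is replaced by 1. ∎

Solving these programs to accuracy $1/T$ takes polynomial time. It adds $O(1/T)$ to (4) and to each recorded cost, which affects only the constant in Theorem 1. We therefore treat them as solved exactly.

We now turn to the delays. The following partition is used only in the analysis.

**Lemma 8.** *The rounds split into sets $\mathcal T_1,\mathcal T_2$ with $|\mathcal T_1|\le\Lambda_d$ and the following property. Put $\omega_1=\Lambda_1$ and $\omega_2=\lfloor\Lambda_d/d\rfloor\le\Lambda_1$. Each $\mathcal T_k$ splits into at most $J$ classes, of which the $j$-th has at most $2^{1-j}T$ rounds. At the $n$-th round of such a class, the contexts of its first $n-2\omega_k$ rounds have been revealed.*

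*Proof.* Repeat the following $d$ times: choose a backlog containing the most remaining rounds, and move those rounds to $\mathcal T_1$. Then $|\mathcal T_1|\le\Lambda_d$. The numbers moved are nonincreasing, so every backlog meets the remainder $\mathcal T_2$ in at most $\Lambda_d/d$ rounds. Thus $|O_t\cap\mathcal T_k|\le\omega_k$ for all $t$ and $k$.

For $\mathcal S\subseteq\mathcal T_k$, at most $\omega_k|\mathcal S|$ pairs $(s,t)\in\mathcal S^2$ have $s\in O_t$. So at least half of the rounds $s\in\mathcal S$ lie in $O_t$ for at most $2\omega_k$ rounds $t\in\mathcal S$. Starting from $\mathcal S=\mathcal T_k$, make these rounds a class and repeat on the rest. The size bounds follow.

If the $m$-th round of a class is in the backlog of its $n$-th round, it is in the backlogs of its rounds $m,\dots,n$. Hence $n-m+1\le2\omega_k$. ∎

**Lemma 9.** *There are nonnegative random variables $u_t,\kappa_t$ with $\Pi_t(p_t)\le u_t+\kappa_t/\gamma_t$ such that*
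$$\mathbb E\sum_tu_t\le14\,dL\sqrt{\frac{\sigma^2T+1}M}+6JdL,\qquad\sum_t\kappa_t\le\Gamma:=4JL\Lambda_d+\frac{6J^2Ld\Lambda_1}M .$$

*Proof.* Fix a class $t_1<t_2<\cdots$ of Lemma 8 with parameter $\omega$. Define
$$G_n=I+\frac1\lambda\sum_{m\le n}\sum_i\phi_{t_m,i}\phi_{t_m,i}^\top,\qquad\ell_n=\log\frac{\det G_n}{\det G_{n-1}},$$
with $G_n=I$ for $n\le0$. Then $\sum_n\ell_n\le dL$.

At $t=t_n$, put $G'=G_{n-2\omega}$, so that $G'\preceq H_t$ and $G'\preceq G_{n-1}$. Let $P$ project onto the eigenvectors of $G'^{-1/2}G_{n-1}G'^{-1/2}$ with eigenvalue above 2. Let $e_t$ be its rank, and let $E$ be the range of $G'^{1/2}P$. For every $\psi$,
$$\min_{v\in E}\|\psi-v\|_{H_t^{-1}}\le\|(I-P)G'^{-1/2}\psi\|\le\sqrt2\,\|\psi\|_{G_{n-1}^{-1}}.$$
In (3), take $Y$ to be the projector onto the orthogonal complement of $H_t^{-1/2}E$. This proves the first claim with
$$u_t=\sqrt2\,\mathbb E_{p_t}\|\psi_x\|_{G_{n-1}^{-1}},\qquad\kappa_t=\mathbf 1\{e_t>0\}+Je_t/M .$$

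*The sum of $\kappa_t$.* We have $e_t\log2\le\log\det G_{n-1}-\log\det G_{n-2\omega}$. Each $\ell_m$ occurs in fewer than $2\omega$ of these differences. So the $e_t$ sum to at most $3\omega dL$ over the class, and to at most $6J\Lambda_1dL$ over all rounds. The number of rounds with $e_t>0$ is at most $\Lambda_d$ in $\mathcal T_1$ and at most $3J\omega_2dL\le3JL\Lambda_d$ in $\mathcal T_2$. This gives the bound $\Gamma$.

*The sum of $u_t$.* The matrix $G_{n-1}$ is $\mathcal F_t$-measurable. By Jensen's inequality,
$$u_t\le\sqrt2\;\mathbb E\Big[\frac1M\sum_i\|\phi_{t,i}\|_{G_{n-1}^{-1}}\Bigm|\mathcal F_t\Big].$$
Let $q_n=\lambda^{-1}\sum_i\|\phi_{t,i}\|^2_{G_{n-1}^{-1}}$. Then $\ell_n\ge\log(1+q_n)\ge\min\{q_n,1\}/2$, so
$$\frac1M\sum_i\|\phi_{t,i}\|_{G_{n-1}^{-1}}\le\min\Big\{1,\sqrt{\lambda q_n/M}\Big\}\le\sqrt{2\lambda\ell_n/M}+2\ell_n .$$
Over a class $\mathcal S$, the right side sums to at most $\sqrt{2\lambda|\mathcal S|dL/M}+2dL$. There are at most $2J$ classes, and their geometric size bounds give $\sum_{\mathcal S}\sqrt{|\mathcal S|}\le7\sqrt T$. Substituting $\lambda$ finishes the proof. ∎

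*Proof of Theorem 1.* Given $\mathcal F_t$, the expected regret of round $t$ is $\sum_i\langle\psi_{x^\star_{t,i}}-\bar\psi_{p_t},\theta^\star\rangle\le2M$. Apply (4) when $\theta^\star\in\mathcal B_t$, and use Lemma 4 for the remaining event:
$$\frac{\mathcal R(T)}M\le\mathbb E\sum_t\Big(\gamma_t\|\vartheta_t-\theta^\star\|^2_{W_t}+32\,\Pi_t(p_t)\Big)+19 .$$
In a stage with parameter $\gamma$, the costs sum to at most $\gamma dL+1\le2\gamma dL$. The parameters of the stages reached sum to at most $2\gamma_T$. Lemma 5 therefore gives
$$\mathcal R(T)/M\le240\,dL\;\mathbb E\gamma_T+19 .$$

Let $A=\sum_tu_t$. If $\gamma_T>1$, the stage with $\gamma=\gamma_T/2$ was completed. By Lemma 9, $\gamma dL\le A+\Gamma/\gamma$, so $\gamma dL\le A+\sqrt{\Gamma dL}$. In all cases,
$$\gamma_T\,dL\le dL+2A+2\sqrt{\Gamma dL}.$$
Taking expectations and using $J\le2L$ yields
$$\mathcal R(T)=O\Big(L\sigma d\sqrt{MT}+L^2d\sqrt{M\Lambda_1}+L^{3/2}M\sqrt{d\Lambda_d}+L^2Md\Big).$$
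If $T\ge d$, then $\Lambda_d\ge d$ and the last term is at most $L^2\rho$. If $T<d$, then $\Lambda_d=T$ and $\mathcal R(T)\le2MT\le2\rho$. The running time follows from Lemma 7.

**Communication:** Step 1 synchronizes at most $dL/\log2$ times. There are at most $J+1$ stages, because $\gamma\le2T$. Each synchronizes at most $16dL$ times in step 5. In every synchronization each agent sends $d$ numbers and receives $d$ numbers. The total is $O(Md^2L^2)$. ∎

## V. Lower Bound

*Proof of Theorem 2.* We let the agents pool all their observations. One family of instances gives all three terms.

*The instances.* Choose disjoint sets of rounds $\mathcal S_1,\dots,\mathcal S_k$, each of size $n$, and an integer $b$ with $kb\le d-1$. Reserve the first coordinate of $\mathbb R^d$, and form $k$ blocks of $b$ other coordinates. Unused coordinates are zero. Every agent has the action set $\{\pm1\}^b$.

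The context records which set, if any, contains the round. In a round of $\mathcal S_j$,
$$\phi_{x,c}=\tfrac12\big(\xi(x,c),\ x^{(j)}/\sqrt b\big),$$
where $x^{(j)}$ is $x$ placed in block $j$, and $\xi(x,c)\in[-1,1]$ has mean zero. In all other rounds $\phi=0$. Contexts are independent across rounds.

For $s=(s_1,\dots,s_k)\in\{\pm1\}^{kb}$, let $\theta_s=(1/2,\ \epsilon\sqrt b\,s)$. A reward in $\mathcal S_j$ is then
$$\tfrac\epsilon2\langle x,s_j\rangle+\tfrac14\xi(x,c)+\eta .$$
Each coordinate in which $x$ differs from $s_j$ costs $\epsilon$ in regret.

Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Each construction below has two properties.

1. Either the contexts are deterministic, or each $\mathcal S_j$ lies within one backlog. In the latter case, no context of $\mathcal S_j$ is revealed until all rounds of $\mathcal S_j$ have been played.
2. For any actions, flipping one sign of $s_j$ changes the joint law of the $M$ rewards of a round in $\mathcal S_j$ by at most $\alpha\epsilon^2$ in $h^2$.

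Set $\epsilon=1/(2\sqrt{n\alpha})$. Then $\|\theta_s\|^2=1/4+kb^2\epsilon^2\le1$ provided that
$$kb^2\le3n\alpha. \tag{10}$$

*The common bound.* Fix $t\in\mathcal S_j$, and let $s,s'$ differ in one sign of block $j$. Compare the laws of everything observed before round $t$. Rounds outside $\mathcal S_j$ have the same conditional laws under $s$ and $s'$, even if their contexts are disclosed. By property 1, rounds in $\mathcal S_j$ contribute only their rewards.

Conditioning round by round, the affinity $1-h^2/2$ of the two laws is at least $(1-\alpha\epsilon^2/2)^n$. So $h^2\le n\alpha\epsilon^2=1/4$, and their total variation distance is at most $h\le1/2$. For uniformly random $s$, each agent therefore chooses each sign wrongly with probability at least $1/4$. Hence, for some $s$,
$$\mathcal R(T)\ge\frac{knMb\,\epsilon}4=\frac{kbM}8\sqrt{\frac n\alpha}. \tag{11}$$

*(a) Reward noise.* Assume $\sigma>0$. Take $k=1$, $b=d-1$, $n=T$, $\xi=0$, and independent $\eta\sim\mathcal N(0,\sigma^2)$. The Gaussian affinity is $\exp(-M\epsilon^2/(8\sigma^2))$, so we may take $\alpha=M/\sigma^2$. Condition (10) holds because $T\ge d^2$. Then (11) is at least $\sigma d\sqrt{MT}/16$.

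For the other two cases, let $\eta=0$ and use the density $\nu(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Its square root is absolutely continuous on $\mathbb R$, and the derivative has squared $L^2$ norm $\pi^2/4$. A shift by $4\epsilon$ therefore changes $\nu$ by at most $4\pi^2\epsilon^2\le40\epsilon^2$ in $h^2$.

*(b) One backlog.* Assume $M\Lambda_1\ge d^2$. Take $k=1$ and $b=d-1$, and let $\mathcal S_1$ be a backlog of size $n=\Lambda_1$. Let the context contain independent values $\xi(x,c)\sim\nu$, one for each $x\in\{\pm1\}^b$. A round's rewards involve at most $M$ of these values, so we may take $\alpha=40M$. Condition (10) holds, and (11) is at least $d\sqrt{M\Lambda_1}/102$.

*(c) Several backlogs.* Assume $\Lambda_d\ge d^2$, and put $n=\lceil\Lambda_d/(2d)\rceil$, so that $d/2\le n\le\Lambda_d/d$. Write a union of $d$ backlogs of total size $\Lambda_d$ as $d$ disjoint sets, each within a backlog. Cut each set into pieces of size $n$ and discard the remainders. Fewer than $\Lambda_d/2$ rounds are discarded, so at least $k=\lceil d/2\rceil$ pieces remain. Use $k$ of them as $\mathcal S_1,\dots,\mathcal S_k$.

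Take $b=1$ and $\xi(x,c)=xv$, where the context contains a single value $v\sim\nu$. The reward of action $x$ is $x(\epsilon s_j/2+v/4)$. All $M$ rewards are functions of one number, so we may take $\alpha=40$, whatever $M$ is. Condition (10) holds, and (11) is at least $M\sqrt{d\Lambda_d}/144$. ∎

**Remark 2.** Spreading the agents over different actions is necessary. If $\eta=0$ and all agents play the same action in every round, they form one agent whose regret is counted $M$ times. Case (b) for one agent then gives regret $\Omega(Md\sqrt{\Lambda_1})$ when $\Lambda_1\ge d^2$. This applies to every deterministic protocol that treats the agents symmetrically. For hidden contexts it exceeds $\rho$ by a factor of order $\sqrt{\min\{M,d\}}$.

## VI. Conclusion

We determined the minimax regret of distributed linear bandits with a shared, forecast context for every schedule of delays, up to logarithmic factors and an additive $O(d^2+Md^{3/2})$. The schedule matters only through $\Lambda_1$ and $\Lambda_d$. With unit reward noise, teams of up to about $d$ agents obtain the full gain from cooperation without ever seeing a context. Larger teams obtain it exactly when $\Lambda_d$ is at most of order $dT/M$. We did not optimize the communication cost or the logarithmic factors. The dependence on a small number of actions, and delays that depend on the contexts themselves, remain open.

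## References

[1] J. Kirschner and A. Krause, "Stochastic bandits with context distributions," *NeurIPS*, 2019.

[2] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," arXiv:1904.06309, 2019.

[3] J. Lin and S. Moothedath, "Distributed stochastic bandit learning with delayed context observation," arXiv:2207.14391, 2022.

[4] C. Wang, Z. Ye, Z. Feng, A. Badanidiyuru, and H. Xu, "Follow-ups also matter: Improving contextual bandits via post-serving contexts," *NeurIPS*, 2023.

[5] S. Amani, T. Lattimore, A. György, and L. F. Yang, "Distributed contextual linear bandits with minimax optimal communication cost," *ICML*, 2023.

[6] J. Lin and S. Moothedath, "Distributed multi-task learning for stochastic bandits with context distribution and stage-wise constraints," arXiv:2401.11563, 2024.

[7] T. Lancewicki, A. Rosenberg, and Y. Mansour, "Cooperative online learning in stochastic and adversarial MDPs," *ICML*, 2022.

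[8] S. Ito et al., "Delay and cooperation in nonstochastic linear bandits," *NeurIPS*, 2020.

[9] B. Abélès, E. Clerico, H. Flynn, and G. Neu, "Linear bandits with non-i.i.d. noise," arXiv:2505.20017, 2025.

[10] O. Schlisselberg, M. Zhang, and Y. Mansour, "Near-optimal stochastic linear bandits with delay," arXiv:2606.16656, 2026.

[11] K. Gatmiry and J. Schneider, "Adversarial online learning with temporal feedback graphs," *COLT*, 2024.

[12] A. Xiang, Y. Yang, and Y. Shen, "Beyond peak backlog: Conditional energy and temporal geometry in capacity-constrained delayed bandit optimization," arXiv:2608.16216, 2026.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[14] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[15] T. Lattimore and C. Szepesvári, "Exploration by optimisation in partial monitoring," *COLT*, 2020.

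[16] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *Journal of Machine Learning Research*, vol. 17, 2016.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[18] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[19] G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang, "Robust computation of linear models by convex relaxation," *Foundations of Computational Mathematics*, vol. 15, 2015.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
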